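# Tensor Deflation Above the Noise Norm: Unconditional Asymptotics and a Sharp Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

Deflation extracts the components of a low-rank tensor one at a time. For spiked Gaussian tensors with correlated components, existing descriptions of the steps after the first assume that the singular values and alignments converge. We describe these steps without that assumption, for every order $d\ge3$, every fixed rank and any fixed number of orthogonalized or Hotelling steps. Whenever the singular values exceed an explicit constant $\lambda_c$, they and the alignments asymptotically solve three matrix equations. For cubic tensors, $\lambda_c$ is the spectral norm of the noise and marks a sharp phase transition. The equations contain memory terms that are absent from the systems proposed earlier, and we show that those systems fail in general. We also obtain consistent estimators of the model parameters.

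## 1. Introduction

Many latent variable models can be learned by decomposing a noisy low-rank tensor [AGH+14]. The spiked tensor model [MR14] is the standard setting for studying such decompositions in high dimension. With one symmetric spike, the best rank-one approximation is well understood [JLM20]. For the asymmetric case, Seddik, Guillaud and Couillet [SGC24] developed a random matrix approach.

With several spikes, a natural method is to compute a rank-one approximation, remove it and repeat. Hotelling deflation removes it by subtraction, and orthogonalized deflation [Mac08] by projection. Seddik, Mahfoud and Debbah [SMD23] introduced a partial projection of strength $\gamma$. Their main theorem gives equations for the second step on a cubic tensor of order three and rank two. Equations for Hotelling deflation at any order and rank followed in [SGDG23], and joint low-rank approximation was studied in [QD25]. All three works assume that the quantities of interest converge. Removing this assumption, and proving consistency of the parameter estimates, are listed as open problems in [SMD23].

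The later steps are harder than the first because the deflated tensor is not Gaussian: it depends on the noise through all the earlier singular vectors.

**Key contributions:**

1. We find the equations governing all deflation steps and prove them with no convergence assumption (Theorem 3.4). They hold simultaneously for all singular tuples above $\lambda_c$, including local maxima and saddle points, and for data-dependent $\gamma$.
2. We determine which solutions the best rank-one approximations select. For cubic tensors we prove a sharp transition at $\lambda_c$, below which all alignments vanish (Theorems 3.6 and 3.7).
3. We show that the systems of [SMD23] and [SGDG23] omit terms of the same order as the noise corrections they retain (§3.3.2).
4. We construct estimators of the signal strengths, correlations and alignments, and prove consistency under a condition observable from the data (Corollary 3.8).

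Several ingredients come from earlier work. We reveal the noise along a tensor Krylov space [SE13], using the conditioning technique of Bolthausen [Bol14]. That technique also underlies state evolution for tensor message passing [CCZ+26], which follows a fixed number of iterations and does not describe exact singular vectors. Our limiting tensor is inspired by Fock spaces [VDN92] and tree expansions [BLM15]. The first-moment estimate is of the type developed in [ABČ13, BMMN19]. Huang and Sellke [HS23] used such estimates, together with iterated conditioning, to locate approximate critical points of spin glasses.

## 2. Notations and Background

Throughout, $d\ge3$ is fixed, $n=n_1+\dots+n_d\to\infty$, and $n_\ell/n\to c_\ell>0$. The *cubic* case is $n_1=\dots=n_d$. For matrices $M_1,\dots,M_d$ of equal size, $M^{(\ell)}$ is the entrywise product ($\odot$) of all of them except $M_\ell$, and $M^{(\ell m)}$ omits both $M_\ell$ and $M_m$.

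### 2.1 Tensor Notations and Contractions

A tensor $\mathcal T$ is viewed as a multilinear form in a tuple $a=(a_1,\dots,a_d)$. We put $a^{(\ell)}=\bigotimes_{m\ne\ell}a_m$. The contraction of $\mathcal T$ with $a^{(\ell)}$ is the vector $\nabla_\ell\mathcal T(a)$.

A *singular tuple* with value $\lambda$ consists of unit vectors satisfying $\nabla_\ell\mathcal T(u)=\lambda u_\ell$ for all $\ell$. Best rank-one approximations correspond to the largest value, the spectral norm $\|\mathcal T\|$.

### 2.2 Random Matrix Theory

Let $B$ be a symmetric $d\times d$ matrix with zero diagonal and entries in $[0,1]$. For $\Im z>0$, the Dyson equation

$$c_\ell/g_\ell=z-(Bg)_\ell,\qquad \ell\in[d],\tag{1}$$

has a unique solution with all $\Im g_\ell<0$, and $\sum_\ell g_\ell(z)=\int(z-x)^{-1}\nu_B(dx)$ for a symmetric probability measure $\nu_B$. This measure is the limiting spectral law of a symmetric matrix with independent $\mathcal N(0,B_{\ell m}/n)$ entries in its $n_\ell\times n_m$ blocks [Shl96, HRS07]. We set

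$$\lambda_e=2\sqrt{\tfrac{d-1}{d}},\qquad \bar g=2/\lambda_e,\qquad \mathcal D=\Big\{g\in(0,\infty)^d:\sum_\ell g_\ell\le\bar g\Big\}.$$

Define $\tau_0\in(0,1)$ and $\lambda_c$ by

$$R(\tau)=\frac{\tau^{-1}-1+\log\tau}{\tau-1-\log\tau},\qquad R(\tau_0)=d-1,\qquad \lambda_c=\frac{1+(d-1)\tau_0}{\sqrt{d\,\tau_0}}.$$

Then $\lambda_c>\lambda_e$. For $d=3$, we have $\tau_0\approx0.3550$, $\lambda_e\approx1.633$ and $\lambda_c\approx1.657$. The number $\lambda_c$ is the ground state energy of the pure spherical $d$-spin model [ABČ13, CS17].

Let $\mathcal W\in\mathbb R^{n_1\times\dots\times n_d}$ have i.i.d. standard Gaussian entries, and let $\mathcal Z=\mathcal W/\sqrt n$. We use two known facts. Both hold almost surely, with exponentially unlikely deviations by Gaussian concentration.

- $\limsup\|\mathcal Z\|\le C(d)$ [TS14].
- In the cubic case, $\|\mathcal Z\|\to\lambda_c$ ([DM24] and [BS25, Corollary 2.11]).

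## 3. Model & Main Results

### 3.1 Rank-$r$ Spiked Tensor Model

We observe

$$\mathcal T=\mathcal S+\mathcal Z,\qquad \mathcal S=\sum_{i=1}^r\beta_i\,x_{i1}\otimes\dots\otimes x_{id}.$$

The $x_{i\ell}$ are deterministic unit vectors. Their Gram matrices $\Gamma_\ell$ and the matrix $D=\operatorname{diag}(\beta_i)$ do not depend on $n$. Write $X_\ell=\operatorname{span}_i x_{i\ell}$.

A *run* of deflation starts from $\mathcal T_1=\mathcal T$. At step $k\le K$, it picks any singular tuple $u_k$ of $\mathcal T_k$, with value $\lambda_k$, and sets

$$\mathcal T_{k+1}(y)=\mathcal T_k\Big(\big((I-\gamma_{k\ell}u_{k\ell}u_{k\ell}^\top)y_\ell\big)_{\ell\le d}\Big)-\chi_k\lambda_k\prod_\ell\langle u_{k\ell},y_\ell\rangle .$$

The number $K$ is fixed. The parameters $\gamma_{k\ell},\chi_k\in[0,1]$ may depend on $\mathcal T$. Hotelling deflation has $\chi_k=1$ and $\gamma_{k\ell}=0$. The method of [SMD23] has $\gamma_{11}=\gamma$ and all other parameters zero.

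**Definition 3.1.** A *chain* of $\mathcal T$ consists of tuples $a_1,\dots,a_K$ with $\|a_{k\ell}\|\le1$, and lower triangular matrices $L_1,\dots,L_d$ with common diagonal $(\lambda_1,\dots,\lambda_K)$, such that

$$\nabla_\ell\mathcal T(a_k)=\sum_{j\le k}[L_\ell]_{kj}\,a_{j\ell}.\tag{2}$$

Its *statistics* are $(L,G,A)$, where $[G_\ell]_{kj}=\langle a_{k\ell},a_{j\ell}\rangle$ and $[A_\ell]_{ki}=\langle a_{k\ell},x_{i\ell}\rangle$.

Every run gives a chain. Let $P_{k\ell}=\prod_{j<k}(I-\gamma_{j\ell}u_{j\ell}u_{j\ell}^\top)$, with $j$ increasing from left to right, and put $a_{k\ell}=P_{k\ell}u_{k\ell}$. The tensor $\mathcal T_k$ equals $\mathcal T(P_{k1}\,\cdot,\dots,P_{kd}\,\cdot)$ minus a combination of products of earlier singular vectors. Hence both $u_{k\ell}-a_{k\ell}$ and $\nabla_\ell\mathcal T(a_k)-\lambda_ku_{k\ell}$ are combinations of the $a_{j\ell}$ with $j<k$. The coefficients are bounded in terms of $K$, $d$ and $\|\mathcal T\|$. This gives (2) with bounded $L$.

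### 3.2 Random Tensor Analysis of Deflation

**Corresponding Random Matrix Model:** Let $\Phi(a)$ be the $n\times n$ Hessian of $\mathcal Z$ at $a$. Its diagonal blocks vanish. Its $(\ell,m)$ block is the contraction of $\mathcal Z$ with the $a_i$, $i\ne\ell,m$.

**Limiting Spectral Measure:** For $\sigma\in[0,1]^d$, let $B(\sigma)$ have off-diagonal entries $\prod_{i\ne\ell,m}\sigma_i$ and zero diagonal.

**Theorem 3.2.** *Almost surely, for every sequence of tuples in the unit balls with $\|a_\ell\|^2\to\sigma_\ell$, the spectral measure of $\Phi(a)$ converges weakly to $\nu_{B(\sigma)}$. The tuples may depend on $\mathcal W$ in any way.*

*Proof.* See Appendix B.1.

**Asymptotic Singular Values and Alignments:** We now introduce the limiting equations.

**Definition 3.3.** Let the $L_\ell$ be lower triangular with common diagonal entries $\lambda_k>\lambda_e$. Let the $G_\ell$ be positive semidefinite with diagonal entries at most $1$. The triple $(L,G,A)$ is an *admissible solution* if there are lower triangular matrices $\Omega_\ell$, with $([\Omega_\ell]_{kk})_{\ell\le d}\in\mathcal D$ for each $k$, such that for all $\ell$

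$$\boxed{\begin{aligned}N_\ell\,\Omega_\ell&=c_\ell I,\\ N_\ell A_\ell&=A^{(\ell)}D\,\Gamma_\ell,\\ N_\ell G_\ell&=A^{(\ell)}DA_\ell^\top+G^{(\ell)}\Omega_\ell^\top,\end{aligned}}\qquad N_\ell:=L_\ell-\sum_{m\ne\ell}\Omega_m\odot G^{(\ell m)}.\tag{3}$$

The first equation determines $\Omega$ uniquely and continuously from the observable pair $(L,G)$ (Lemma A.1). The diagonal entries of $\Omega$ solve (1). The entries below the diagonal record how each step depends on the noise through the earlier steps.

**Theorem 3.4 (main theorem).** *Almost surely, the following holds along every sequence of dimensions. Take any chains of $\mathcal T$, allowing errors of norm $o(1)$ in (2), such that $L$ is bounded and $\liminf\lambda_k>\lambda_c$ for all $k\le K$. Then every limit point of $(L,G,A)$ is an admissible solution of (3).*

*In the cubic case, whatever the signal, this statement is false if $\lambda_c$ is replaced by any smaller constant.*

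*Proof.* See Appendix B.3.

**The Limiting Tensor:** The solutions of (3) are realized by a single deterministic tensor. Define nested Euclidean spaces by

$$H_\ell^{-1}=\{0\},\qquad H_\ell^{t+1}=X_\ell\oplus\bigotimes_{m\ne\ell}H_m^t,$$

and let $H_\ell$ be the completion of their union. The second summand defines an isometry $J_\ell$ from $\bigotimes_{m\ne\ell}H_m$ onto $H_\ell\ominus X_\ell$. Set

$$\mathcal T_\infty=\mathcal S+\mathcal Z_\infty,\qquad \mathcal Z_\infty(a)=\sum_\ell\sqrt{c_\ell}\,\langle a_\ell,J_\ell a^{(\ell)}\rangle .$$

**Proposition 3.5.** *Taking statistics is a bijection from the chains of $\mathcal T_\infty$ with all $\lambda_k>\lambda_e$ onto the admissible solutions of (3).*

*Proof.* See Appendix B.2.

We say that runs of $\mathcal T$ *converge* to a run of $\mathcal T_\infty$ if the parameters and singular values converge and the vectors converge strongly in the sense of Appendix A.3. All alignments then converge.

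**Theorem 3.6.** *Almost surely, the following holds. Consider runs whose first $k-1$ steps satisfy $\liminf\lambda_j>\lambda_c$, and whose $k$-th step is a best rank-one approximation. Every subsequence has a further subsequence along which the first $k-1$ steps converge to a run of $\mathcal T_\infty$. Let $\mathcal T_{\infty,k}$ be the resulting deflated tensor. Let $\Lambda_k$ be the supremum of its singular values above $\lambda_e$, or $0$ if there are none. Along that subsequence:*

1. *If $\Lambda_k>\lambda_c$, then $\lambda_k\to\Lambda_k$. The tuples $u_k$ are relatively compact for strong convergence, and each limit is a singular tuple of $\mathcal T_{\infty,k}$ with value $\Lambda_k$.*
2. *If $\Lambda_k\le\lambda_c$, then $\limsup\lambda_k\le\lambda_c$. In the cubic case, $\lambda_k\to\lambda_c$.*
3. *In the cubic case, if $\Lambda_k<\lambda_c$, all alignments of $u_k$ with the spikes and with the earlier singular vectors tend to zero.*

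*Proof.* See Appendix B.4.

### 3.3 The Rank-two, Order-three Model

We now specialize to the setting of [SMD23]: $d=3$, equal dimensions, $r=2$, and best rank-one approximations at both steps. Assume $\beta_1>\beta_2>0$. In each mode the spikes have Gram matrix $(\alpha_{ij})$ with $\alpha_{12}=\alpha\in(0,1)$, so we may identify the three planes $X_\ell$ and call the spikes $x_1,x_2$. Alignments are taken with their signs.

#### 3.3.1 First Deflation Step

The signal has a unique best rank-one approximation $\|\mathcal S\|\,e^{\otimes3}$ (Appendix B.5). The condition $\Lambda_1>\lambda_c$ is equivalent to

$$\|\mathcal S\|>\big(3\tau_0(1-\tau_0)\big)^{-1/2}\approx1.2066,$$

which we assume from now on. Let $g_0\in(0,1/\sqrt6)$ solve $3g_0\sqrt{1-3g_0^2}\,\|\mathcal S\|=1$. After a choice of signs, the first singular value and its alignments converge to

$$\lambda_1=\frac1{3g_0}+2g_0,\qquad \rho_{1i}=\sqrt{1-3g_0^2}\,\langle e,x_i\rangle>0 .$$

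These values agree with the first-step equations of [SMD23].

#### 3.3.2 Second Deflation Step

Write $(u_k,v_k,w_k)$ for the tuple at step $k$. The associated chain has $a_2=(u_2-\gamma\kappa u_1,v_2,w_2)$. The unknowns are $\lambda_2$ and

$$\kappa=\langle u_1,u_2\rangle,\quad\eta_2=\langle v_1,v_2\rangle,\quad\eta_3=\langle w_1,w_2\rangle,\quad\mu=\mathcal T(u_1,v_2,w_2),\quad\pi_{\ell i}=\langle a_{2\ell},x_{i}\rangle .$$

Put $\eta_1=(1-\gamma)\kappa$, $\sigma=(1-\gamma(2-\gamma)\kappa^2,1,1)$ and $l=(\gamma(2-\gamma)\mu,0,0)$. For $\{\ell,m,k\}=\{1,2,3\}$ and $j\in\{1,2\}$, with auxiliary unknowns $g_\ell,\omega_\ell$ and with $o_\ell=\omega_m\eta_k+\omega_k\eta_m$, consider

$$\begin{cases}
g_\ell(\lambda_2-\sigma_kg_m-\sigma_mg_k)=\frac13,\qquad\omega_\ell=-3g_0g_\ell(l_\ell-o_\ell),\qquad\lambda_2\kappa=(1-\gamma)\mu,\\[3pt]
\dfrac{\pi_{\ell j}}{3g_\ell}+(l_\ell-o_\ell)\rho_{1j}=\sum_i\beta_i\alpha_{ij}\pi_{mi}\pi_{ki},\\[6pt]
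\dfrac{\eta_\ell}{3g_\ell}+(l_\ell-o_\ell)=\sum_i\beta_i\rho_{1i}\pi_{mi}\pi_{ki}+g_0\eta_m\eta_k,\\[6pt]
\dfrac{\sigma_\ell}{3g_\ell}+(l_\ell-o_\ell)\eta_\ell=\sum_i\beta_i\pi_{1i}\pi_{2i}\pi_{3i}+g_\ell\sigma_m\sigma_k+\omega_\ell\eta_m\eta_k .
\end{cases}\tag{4}$$

A solution is admissible if $\lambda_2>\lambda_e$, $g\in\mathcal D$ and $|\kappa|,|\eta_2|,|\eta_3|\le1$. Let $\Lambda_2$ be the supremum of $\lambda_2$ over admissible solutions, or $0$ if there are none. Hats denote the corresponding quantities at finite $n$.

**Theorem 3.7.** *Almost surely, for every $\gamma\in[0,1]$,*

$$\hat\lambda_2\longrightarrow\max(\Lambda_2,\lambda_c).$$

*Moreover:*

1. *If $\Lambda_2>\lambda_c$, every limit point of $(\hat\lambda_2,\hat\kappa,\hat\eta,\hat\mu,\hat\pi)$ is an admissible solution of (4) with $\lambda_2=\Lambda_2$. If $\Lambda_2<\lambda_c$, then $\hat\kappa,\hat\eta,\hat\pi\to0$.*
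2. *For all but countably many $\gamma$, $|\hat\kappa|$ converges, and so does the spectral measure of $\Phi(a_2)$.*
3. *Fix $\gamma=1$, $\alpha$ and $\beta_2/\beta_1$. For $\beta_1$ large enough, all alignments converge after a choice of signs, with $\pi_{2i}=\pi_{3i}$ and $\eta_2=\eta_3\ne0$.*

*Proof.* See Appendix B.5.

**Comparison with [SMD23]:** The matrix $\Phi(a_2)$ is the contraction matrix of [SMD23]. By Theorem 3.2, its limiting law belongs to the family defined there, but with parameter $\tau=-1+\gamma(2-\gamma)\kappa^2$. This exceeds the value stated there by $\kappa(1-\gamma)(1+\gamma\kappa)$.

The second-step system of [SMD23] also needs correction, as a direct check shows. For $0<\gamma<1$, the first singular tuple is a singular tuple of $\mathcal T_2$, with $\lambda_2=(1-\gamma)\lambda_1$ and $\kappa=\eta=1$. For a strong signal it satisfies the assumptions of that paper. Their equation for $\kappa$ then reduces, in their notation, to $b(\lambda_2)=r(\lambda_1)/3$. This fails for large $\lambda_1$, since $b(z)\sim-1/(3z)$ and $r(z)\sim-1/z$.

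**Case $\gamma=1$:** In the situation of part 3, write $\theta_{2i}=\pi_{1i}$, $\rho_{2i}=\pi_{2i}$ and $\eta=\eta_2$. Here $\kappa=0$ and all $g_\ell$ equal some $g$. The third line of (4) in mode 1 determines $l_1-o_1$, and hence $\omega_1$. The second line in mode 2 becomes

$$\frac{\rho_{2j}}{3g}=\sum_i\beta_i\alpha_{ij}\theta_{2i}\rho_{2i}-3g_0g\,\eta\,\rho_{1j}\Big(\sum_i\beta_i\rho_{1i}\rho_{2i}^2+g_0\eta^2\Big).$$

The last term is absent from [SMD23]. It is nonzero because $\eta\ne0$. For a strong signal it has order $1/\beta_1$, like the noise corrections retained there.

**Hotelling Deflation:** In the symmetric setting of [SGDG23, Corollary 3.5], we have $[L_\ell]_{21}=\lambda_1\eta^2$. The first equation of (3) gives $[N_\ell]_{21}=\lambda_1\eta^2/(1-6g_0g\eta)$. The alignment equations of that paper use $\lambda_1\eta^2$ in this place, which agrees only if $\eta=0$.

### 3.4 Model Parameters Estimation

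Take $K=r$ and compute $\Omega$ from the observed $(L,G)$. Define matrices $M_\ell$ and a tensor $\mathcal C\in(\mathbb R^r)^{\otimes d}$ by

$$M_\ell=G_\ell-c_\ell^{-1}\Omega_\ell G^{(\ell)}\Omega_\ell^\top,\qquad 
\mathcal C_{k_1\dots k_d}=\mathcal T(a_{k_11},\dots,a_{k_dd})-\sum_{\ell,j}[\Omega_\ell]_{k_\ell j}\prod_{m\ne\ell}[G_m]_{jk_m}.$$

Let $\sum_{i\le r}\hat\beta_i\bigotimes_\ell\hat x_{i\ell}$ be a least-squares fit to $\mathcal C(M_1^{-1/2}\cdot,\dots,M_d^{-1/2}\cdot)$ over $\hat\beta_i\in[0,\beta_{\max}]$ and unit vectors $\hat x_{i\ell}\in\mathbb R^r$. The size of this fitting problem does not depend on $n$.

**Corollary 3.8.** *Suppose that $0<\beta_i\le\beta_{\max}$ and that each $\Gamma_\ell$ is invertible. Almost surely, for all chains as in Theorem 3.4 for which the least eigenvalues of the $M_\ell$ stay above a positive constant,*

$$\hat\beta_i\to\beta_i,\qquad\langle\hat x_{i\ell},\hat x_{j\ell}\rangle\to[\Gamma_\ell]_{ij},\qquad[M_\ell^{1/2}\hat x_{i\ell}]_k-\langle a_{k\ell},x_{i\ell}\rangle\to0,$$

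*up to relabelling and signs.*

*Proof.* See Appendix B.6.

## 4. Conclusion and Future Work

Above $\lambda_c$, every deflation run of a spiked Gaussian tensor is asymptotically a run of one deterministic tensor, and its statistics solve (3). For cubic tensors this also locates the point at which a step stops carrying information about the spikes.

Some questions remain. (i) We have not classified the parameters for which several solutions share the top singular value. At such parameters we prove only that the alignments approach the set of top solutions. (ii) For unequal dimensions, $\lambda_c$ is sufficient but need not be optimal. (iii) The noise is Gaussian, and we do not address the cost of computing the singular tuples.

## References

- [ABČ13] A. Auffinger, G. Ben Arous, J. Černý. Random matrices and complexity of spin glasses. *Comm. Pure Appl. Math.*, 2013.
- [AGH+14] A. Anandkumar, R. Ge, D. Hsu, S. Kakade, M. Telgarsky. Tensor decompositions for learning latent variable models. *JMLR*, 2014.
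- [BLM15] M. Bayati, M. Lelarge, A. Montanari. Universality in polytope phase transitions and message passing algorithms. *Ann. Appl. Probab.*, 2015.
- [BMMN19] G. Ben Arous, S. Mei, A. Montanari, M. Nica. The landscape of the spiked tensor model. *Comm. Pure Appl. Math.*, 2019.
- [Bol14] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.
- [BS25] E. Bates, Y. Sohn. Balanced multi-species spin glasses. arXiv:2507.06522.
- [CCZ+26] B. Cheng, Z. Chen, W. Zuo, L. Cheng, E. Y. Lam, Y.-C. Wu. Rigorous state evolution for general-core asymmetric multilinear AMP. arXiv:2612.32051.
- [CS17] W.-K. Chen, A. Sen. Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models. *Comm. Math. Phys.*, 2017.
- [DM24] S. Dartois, B. McKenna. Injective norm of real and complex random tensors I: From spin glasses to geometric entanglement. Preprint, 2024.
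- [HRS07] J. W. Helton, R. Rashidi Far, R. Speicher. Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints. *IMRN*, 2007.
- [HS23] B. Huang, M. Sellke. Strong topological trivialization of multi-species spherical spin glasses. arXiv:2308.09677.
- [JLM20] A. Jagannath, P. Lopatto, L. Miolane. Statistical thresholds for tensor PCA. *Ann. Appl. Probab.*, 2020.
- [Kru77] J. B. Kruskal. Three-way arrays: rank and uniqueness of trilinear decompositions. *Linear Algebra Appl.*, 1977.
- [Mac08] L. Mackey. Deflation methods for sparse PCA. *NeurIPS*, 2008.
- [MR14] A. Montanari, E. Richard. A statistical model for tensor PCA. *NeurIPS*, 2014.
- [QD25] Y. Qi, A. Decurninge. Statistical limits in random tensors with multiple correlated spikes. arXiv:2503.03356.
- [SE13] B. Savas, L. Eldén. Krylov-type methods for tensor computations I. *Linear Algebra Appl.*, 2013.
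- [SGC24] M. E. A. Seddik, M. Guillaud, R. Couillet. When random tensors meet random matrices. *Ann. Appl. Probab.*, 2024.
- [SGDG23] M. E. A. Seddik, M. Guillaud, A. Decurninge, J. H. de M. Goulart. On the accuracy of Hotelling-type asymmetric tensor deflation: a random tensor analysis. arXiv:2310.18717.
- [Shl96] D. Shlyakhtenko. Random Gaussian band matrices and freeness with amalgamation. *IMRN*, 1996.
- [SMD23] M. E. A. Seddik, M. Mahfoud, M. Debbah. Optimizing orthogonalized tensor deflation via random tensor theory. arXiv:2302.05798.
- [TS14] R. Tomioka, T. Suzuki. Spectral norm of random tensors. Preprint, 2014.
- [VDN92] D. Voiculescu, K. Dykema, A. Nica. *Free Random Variables*. AMS, 1992.

## Appendix A. Some Key Lemmas

### A.1 The Dyson equation

For $B$ as in §2.2 and positive vectors $g$, we have

$$g^\top Bg\le\Big(\sum g_\ell\Big)^2-\sum g_\ell^2\le\Big(\sum g_\ell\Big)^2/\bar g^{\,2}.\tag{5}$$

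Define $\varphi(g)=\sum c_\ell\log g_\ell-\lambda\sum g_\ell+\frac12g^\top Bg$.

**Lemma A.1.** *Let $\lambda>\lambda_e$.*

*(a) Equation (1) at $z=\lambda$ has exactly one solution $g\in\mathcal D$. It is the unique maximizer of $\varphi$ on $\mathcal D$.*

*(b) There are $v\in(0,\infty)^d$ and $\varrho<1$ with $\frac{g_\ell^2}{c_\ell}\sum_{m\ne\ell}v_m\le\varrho v_\ell$ for all $\ell$. If $g,g'$ are two such solutions, possibly for different $(\lambda,B)$, then*

$$|\delta_\ell|\le\frac{g_\ell g'_\ell}{c_\ell}\sum_{m\ne\ell}|\delta_m|\ \text{ for all }\ell\quad\Longrightarrow\quad\delta=0.\tag{6}$$

*(c) The measure $\nu_B$ is supported in $[-\lambda_e,\lambda_e]$, and $\int\log(\lambda-x)\,\nu_B(dx)=\sum c_\ell\log c_\ell-1-\varphi(g)$.*

*(d) For $L,G$ as in Definition 3.3, the first equation of (3) has a unique lower triangular solution with diagonals in $\mathcal D$. It is continuous in $(L,G)$.*

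*Proof.* The function $\varphi$ attains its maximum on $\mathcal D$. On the face $\sum g_\ell=\bar g$, inequality (5) gives $\langle g,\nabla\varphi\rangle\le2-\lambda\bar g<0$. Every maximizer is therefore interior and solves (1).

Let $g\in\mathcal D$ be any solution. Put $S=\sum g_\ell$ and $\zeta=\lambda-S$. Since $\lambda>\lambda_e=(2-2/d)\bar g$, we have $\zeta>(1-2/d)S$. Set $v_\ell=g_\ell/(2g_\ell+\zeta)$. By concavity, $\sum v_\ell\le S/(2S/d+\zeta)<1$. Equation (1) gives $c_\ell/g_\ell\ge\zeta+g_\ell$, so

$$\sum_{m\ne\ell}v_m<1-v_\ell=v_\ell\,\frac{g_\ell+\zeta}{g_\ell}\le v_\ell\,\frac{c_\ell}{g_\ell^2}.$$

This is the first claim of (b). By Cauchy–Schwarz, $\frac{g_\ell g_\ell'}{c_\ell}\sum_{m\ne\ell}\sqrt{v_mv'_m}<\sqrt{v_\ell v'_\ell}$. Considering the largest ratio $|\delta_\ell|/\sqrt{v_\ell v'_\ell}$ proves (6). Two solutions for the same $(\lambda,B)$ satisfy $g_\ell-g'_\ell=\frac{g_\ell g'_\ell}{c_\ell}(B(g-g'))_\ell$, so they coincide. This proves (a).

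By (b), the matrix $\operatorname{diag}(c_\ell/g_\ell^2)-B$ has an inverse with nonnegative entries, given by a Neumann series. The implicit function theorem shows that $g$ is analytic in $(\lambda,B)$, with $\partial_\lambda g_\ell<0$. Its continuation to $\lambda+i\varepsilon$ thus has negative imaginary parts, and is the solution described in §2.2. Stieltjes inversion shows that $\nu_B$ has no mass in $(\lambda_e,\infty)$, and symmetry gives the support. The two sides of the identity in (c) have the same derivative $\sum g_\ell$, and their difference vanishes as $\lambda\to\infty$.

For (d), the $(k,k)$ entry of the equation is (1) with $z=\lambda_k$ and $B_{\ell m}=[G^{(\ell m)}]_{kk}$. For $j<k$, put $\delta_\ell=[\Omega_\ell]_{kj}$. The $(k,j)$ entry prescribes

$$\delta_\ell-c_\ell^{-1}[\Omega_\ell]_{kk}[\Omega_\ell]_{jj}\sum_{m\ne\ell}[G^{(\ell m)}]_{kj}\,\delta_m$$

in terms of $L$, $G$ and entries of $\Omega$ closer to the diagonal. This linear system is invertible by (6). Induction on $k-j$ finishes the proof. ∎

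### A.2 A first-moment inequality

Let $p_\ell\ge0$ and $s_\ell>0$, with $\sigma_\ell=p_\ell+s_\ell\le1$. Put $B=B(\sigma)$ and

$$\xi_\ell=\prod_{m\ne\ell}\sigma_m-\prod_{m\ne\ell}p_m,\qquad z_\ell=\sqrt{c_\ell s_\ell/\xi_\ell},\qquad Z=\sum z_\ell,\qquad Q=z^\top Bz,$$

$$\Sigma_0=\sum_\ell\frac{c_\ell}2\log\frac{\mathrm e\,s_\ell}{c_\ell\xi_\ell}-\frac{\lambda^2Z^2}{2(1+Q)},\qquad\Sigma=\Sigma_0+\int\log(\lambda-x)\,\nu_B(dx).$$

**Lemma A.2.** *If $\lambda\ge\lambda_c$ and $\Sigma\ge0$, then $\lambda=\lambda_c$, all $p_\ell=0$ and all $\sigma_\ell=1$.*

*Proof.* We first record two properties of $R$. With the weight $(1-u)/u$ on $[\tau,1]$, the number $R(\tau)$ is the average of $1/u$, and $\tau R(\tau)$ is the average of the increasing function $u\log(1/u)/(1-u)$. Hence $R$ decreases strictly from $\infty$ to $1$, and $\tau R(\tau)$ increases strictly to $1$. In particular $\vartheta_0:=(d-1)\tau_0=\tau_0R(\tau_0)<1$. By definition, $\lambda_c\bar g=\vartheta_0^{1/2}+\vartheta_0^{-1/2}$.

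Expanding the products gives, for $m\ne\ell$,

$$B_{\ell m}s_m\le\xi_\ell\le(Bs)_\ell.\tag{7}$$

Using $2z_\ell z_m\le z_\ell^2s_m/s_\ell+z_m^2s_\ell/s_m$, we obtain

$$Q\le\sum_\ell c_\ell(Bs)_\ell/\xi_\ell\le d-1.\tag{8}$$

If $Q=d-1$, the first inequality in (7) is always an equality. This says $p_m\prod_{i\ne\ell,m}\sigma_i=p_m\prod_{i\ne\ell,m}p_i$, which forces $p=0$ because $d\ge3$ and all $s_i>0$.

By Lemma A.1(c), for every $t>0$,

$$\Sigma=\Big[-\frac12-\frac{\lambda^2Z^2}{2(1+Q)}-\log t+\lambda Zt-\frac{Qt^2}2\Big]+\varphi(tz)-\varphi(g).\tag{9}$$

*Case $Z\le\bar g$.* Take $t=1$. The bracket equals $-(\lambda Z-1-Q)^2/(2+2Q)\le0$. By (7), $s_\ell\le\frac{z_\ell^2}{c_\ell}\sum_{m\ne\ell}s_m$, so (6) rules out $z=g$. Thus $\varphi(z)<\varphi(g)$ and $\Sigma<0$.

*Case $Z>\bar g$.* By (5), the polynomial $1-\lambda Zt+Qt^2$ is negative at $t=\bar g/Z$. Let $t<\bar g/Z<1$ be its smaller root, and put $\tau=t^2$. Since $tz\in\mathcal D$, substituting $\lambda Z=1/t+Qt$ in (9) gives

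$$\Sigma\le\frac{\tau-1-\log\tau}{2(1+Q)}\,\big(Q-R(\tau)\big).$$

Put $\vartheta=Q\tau$. By (5), $\vartheta<1$ and

$$\vartheta^{1/2}+\vartheta^{-1/2}=\lambda Z/\sqrt Q\ge\lambda\bar g\ge\lambda_c\bar g,\tag{10}$$

so $\vartheta\le\vartheta_0$.

Now suppose $\Sigma\ge0$, so that $Q\ge R(\tau)$. Then (8) gives $\tau\ge\tau_0$, while $\tau R(\tau)\le\vartheta\le\tau_0R(\tau_0)$ gives $\tau\le\tau_0$. Hence $\tau=\tau_0$, $Q=d-1$ and $\vartheta=\vartheta_0$. It follows that $p=0$ and that (10) holds with equality throughout. So $\lambda=\lambda_c$ and (5) is an equality at $z$. The latter forces $B_{\ell m}=1$ for all $\ell\ne m$, that is, all $\sigma_\ell=1$. ∎

### A.3 Revealing the noise

**Lemma A.3.** *There are $\sigma$-fields $\mathcal F_t$ and random linear isometries $\iota_\ell:H_\ell^t\to\mathbb R^{n_\ell}$, defined for $n\ge n_0(t)$, consistent in $t$ and equal to the identity on $X_\ell$, with the following properties. Write*

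$$E_\ell^t=\iota_\ell H_\ell^t,\qquad E^{t,(\ell)}=\bigotimes_{m\ne\ell}E_m^t,\qquad V^t=\sum_\ell\mathbb R^{n_\ell}\otimes E^{t,(\ell)}.$$

*(a) The restriction of $\iota_\ell$ to $H_\ell^{t+1}$ is $\mathcal F_t$-measurable. Given $\mathcal F_t$, the projection of $\mathcal W$ on $(V^t)^\perp$ is standard Gaussian.*

*(b) Contracting $\mathcal Z$ with an element of $E^{t,(\ell)}$ gives a vector in $E_\ell^{t+1}$.*

*(c) Almost surely, $\mathcal Z(\iota a)\to\mathcal Z_\infty(a)$ for all $t$ and all $a\in\prod_\ell H_\ell^t$.*

*Proof.* Start from $E_\ell^0=X_\ell$ and $V^{-1}=\{0\}$. At stage $t\ge0$, form $\mathcal F_t$ by revealing the projection of $\mathcal W$ on $V^t\ominus V^{t-1}$. This space is $\mathcal F_{t-1}$-measurable. It is the orthogonal sum of a subspace of $\bigotimes_\ell E_\ell^t$, of bounded dimension, and the $d$ spaces

$$(E_\ell^t)^\perp\otimes\big(E^{t,(\ell)}\ominus E^{t-1,(\ell)}\big).$$

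Conditionally on the past, the components of $\mathcal W$ in these spaces and in $(V^t)^\perp$ are independent standard Gaussians.

The bounded-dimensional component of $\mathcal Z$ tends to zero almost surely. The $\ell$-th of the other components is a Gaussian matrix with $n_\ell-O(1)$ rows, $O(1)$ columns and entries of variance $1/n$. Almost surely it equals $\sqrt{c_\ell}\,U_\ell+o(1)$, where $U_\ell$ is the isometry in its polar decomposition.

For $b\in\bigotimes_{m\ne\ell}H_m^t\ominus\bigotimes_{m\ne\ell}H_m^{t-1}$, define $\iota_\ell J_\ell b=U_\ell\,\iota b$. This extends $\iota_\ell$ isometrically to $H_\ell^{t+1}$, and (a) and (b) follow by induction. Summing the revealed components over the stages up to $t$ gives $\mathcal Z(\iota a)=\sum_\ell\sqrt{c_\ell}\langle\iota_\ell a_\ell,\iota_\ell J_\ell a^{(\ell)}\rangle+o(1)$, which is (c). ∎

We use the following terms for a bounded sequence $a^n\in\mathbb R^{n_\ell}$.

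- It converges *weakly* to $a\in H_\ell$ if $\langle a^n,\iota_\ell h\rangle\to\langle a,h\rangle$ for all $h\in\bigcup_tH_\ell^t$. Some subsequence always does.
- It is *tight* if $\lim_t\limsup_n\operatorname{dist}(a^n,E_\ell^t)=0$.
- It converges *strongly* if it converges weakly and is tight. Equivalently, it converges weakly and $\|a^n\|\to\|a\|$.

Every element of $H_\ell$ is a strong limit. Inner products pass to strong limits. By (c) and the boundedness of $\|\mathcal Z\|$, strongly convergent tuples satisfy $\mathcal T(a^n)\to\mathcal T_\infty(a)$.

### A.4 Compactness above $\lambda_c$

**Lemma A.4.** *Almost surely, the following holds along every sequence of dimensions. Let $a^n$ be tuples in the unit balls converging weakly to $a$, with $\|a_\ell^n\|^2\to\sigma_\ell$. Let $\lambda^n\to\lambda\ge\lambda_c$, and suppose that $\nabla_\ell\mathcal Z(a^n)-\lambda^na_\ell^n$ is tight for each $\ell$. Then either $a^n\to a$ strongly, or $\lambda=\lambda_c$, $a=0$ and all $\sigma_\ell=1$.*

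*Proof.* Let $\Theta$ be the set of $\theta=(p,s,\lambda)$ with $p_\ell,s_\ell\ge0$, $0<p_\ell+s_\ell\le1$, $\xi_\ell>0$ for all $\ell$, and $\lambda\ge\lambda_c$, excluding the exceptional point of Lemma A.2. If some $s_\ell=0$, set $\Sigma_0=\Sigma=-\infty$. Then $\Sigma<0$ on $\Theta$.

Fix $\theta\in\Theta$, a level $t$ and a deterministic $b\in\prod_\ell H_\ell^t$. On $Y=\bigoplus_\ell(E_\ell^{t+1})^\perp$ define

$$h(y)=\mathcal Z(\iota b+y)-\mathcal Z(\iota b),\qquad F(y)=\nabla h(y)-\lambda y .$$

**Claim.** There is $\varepsilon=\varepsilon(\theta)>0$, independent of $t$ and $b$, with the following property. If $|\|b_\ell\|^2-p_\ell|\le\varepsilon^6$ for all $\ell$, then almost surely, for large $n$, no $y\in Y$ satisfies

$$\big|\|y_\ell\|^2-s_\ell\big|\le\varepsilon^6\ \text{ for all }\ell,\qquad\|F(y)\|\le\varepsilon^6.\tag{11}$$

To prove the claim, put $\delta=\varepsilon^4$ and $\mathcal Y=\{y\in Y:|\|y_\ell\|^2-s_\ell|\le\varepsilon\text{ for all }\ell\}$. We bound from both sides the ratio

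$$U=\frac{\operatorname{vol}\{y\in\mathcal Y:\|F(y)\|\le(1+\varepsilon)\delta\}}{\operatorname{vol}\{y\in Y:\|y\|\le\delta\}}.$$

Below, $o_\varepsilon(1)$ tends to zero with $\varepsilon$ and does not depend on $t$ or $b$.

*Step 1: upper bound.* Expand $h$ by multilinearity, according to the set $I$ of modes in which $y$ appears. The terms with $|I|=1$ vanish by Lemma A.3(b). The terms with $|I|\ge2$ test $\mathcal Z$ against mutually orthogonal subspaces of $(V^t)^\perp$. So, given $\mathcal F_t$, the field $h$ is centered Gaussian, with

$$\mathbb E\,h(y)h(y')=\frac1n\sum_{|I|\ge2}\ \prod_{\ell\in I}\langle y_\ell,y'_\ell\rangle\prod_{\ell\notin I}\|b_\ell\|^2 .$$

Fix $y\in\mathcal Y$ with all $y_\ell\ne0$. Differentiating the covariance gives two facts.

- The components of the $\nabla_\ell h(y)$ orthogonal to $y_\ell$ are independent, with variances $(\xi_\ell+O(\varepsilon))/n$. They are also components of $F(y)$.
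- They are independent of the variables $\langle\nabla_\ell h(y),y_\ell\rangle$, whose covariances are $(\mathbf 1_{\ell=m}\xi_\ell s_\ell+B_{\ell m}s_\ell s_m+O(\varepsilon))/n$.

The probability that the first group has norm at most $(1+\varepsilon)\delta$ is at most its maximal density times the volume of that ball in dimension $\dim Y-d$. This volume is at most $(1+\varepsilon)^n\mathrm e^{o(n)}$ times the denominator of $U$. The maximal density is

$$\exp\Big(\sum_\ell\frac{n_\ell}2\log\frac n{2\pi\xi_\ell}+O(\varepsilon n)+o(n)\Big).$$

If all $s_\ell>0$, we also use the variable $\sum_\ell(z_\ell/s_\ell)\langle\nabla_\ell h(y),y_\ell\rangle$. Its variance is $(1+Q+O(\varepsilon))/n$, and it is at least $\lambda Z-O(\varepsilon)$ when $\|F(y)\|\le2\delta$. This has probability at most $\exp\big(-n\lambda^2Z^2/(2+2Q)+O(\varepsilon n)\big)$.

Finally, $\operatorname{vol}\mathcal Y\le\exp\big(\sum_\ell\frac{n_\ell}2\log\frac{2\pi\mathrm e(s_\ell+\varepsilon)}{n_\ell}+o(n)\big)$. Integrating over $y$ bounds $\mathbb EU$. Markov's inequality and the Borel–Cantelli lemma then give, almost surely,

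$$\limsup n^{-1}\log U\le\Sigma_0+o_\varepsilon(1).\tag{12}$$

If some $s_\ell=0$, the factor $\operatorname{vol}\mathcal Y$ gives instead an upper bound that tends to $-\infty$ as $\varepsilon\to0$.

*Step 2: lower bound.* Suppose that $y$ satisfies (11) for infinitely many $n$. The Jacobian $\mathsf H$ of $F$ at $y$ is the compression of $\Phi(\iota b+y)-\lambda I$ to $Y$. The second derivative of $F$ is bounded near $y$ by a constant $C(d)$, because $\|\mathcal Z\|$ is bounded.

If $v\in Y$ satisfies $\|\mathsf Hv\|^2+\varepsilon^2\|v\|^2\le\delta^2$, then $\|v\|\le\varepsilon^3$. For small $\varepsilon$, we therefore have $y+v\in\mathcal Y$ and

$$\|F(y+v)\|\le\varepsilon^6+\delta+C\varepsilon^6\le(1+\varepsilon)\delta .$$

The volume of this ellipsoid gives $U\ge\det(\mathsf H^2+\varepsilon^2)^{-1/2}$.

Rescale $\iota b+y$ to have squared norms exactly $p_\ell+s_\ell$. This changes $\Phi$ by $O(\varepsilon^6)$ in operator norm, and $x\mapsto\log(x^2+\varepsilon^2)$ is $1/\varepsilon$-Lipschitz. Since $Y$ has bounded codimension, interlacing and Theorem 3.2 yield

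$$\limsup n^{-1}\log U\ge-\frac12\int\log\big((\lambda-x)^2+\varepsilon^2\big)\nu_B(dx)-O(\varepsilon^5)=-\int\log(\lambda-x)\,\nu_B(dx)-o_\varepsilon(1).$$

As $\Sigma<0$, this contradicts (12) for small $\varepsilon$. The claim follows.

*Step 3: conclusion.* Cover $\Theta$ by countably many open sup-norm balls, with centers $\theta'\in\Theta$ and radii $\varepsilon(\theta')^6/(2d)$. Almost surely the claim holds for all these centers, all $t$, and all eligible $b$ in a countable dense set. We work on this event.

Take a sequence as in the lemma. Put $p_\ell=\|a_\ell\|^2$ and $s_\ell=\sigma_\ell-p_\ell$, and suppose some $s_\ell>0$. If $\sigma_m=0$ for some $m\ne\ell$, then $\nabla_\ell\mathcal Z(a^n)\to0$. If $s_m=0$ for all $m\ne\ell$, then $\nabla_\ell\mathcal Z(a^n)$ is tight by Lemma A.3(b). In either case $a_\ell^n$ would be tight, contradicting $s_\ell>0$. So all $\sigma_m$ and at least two $s_m$ are positive, and hence all $\xi_m>0$.

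Unless we are in the exceptional case of the lemma, $(p,s,\lambda)$ thus belongs to $\Theta$, and to one of the balls, with center $\theta'$. Choose $t$ large and $b$ close to $a$. Let $y^n$ be the projection of $a^n$ on $Y$. The quantities

$$\limsup_n\|a^n-\iota b-y^n\|\qquad\text{and}\qquad\limsup_n\big|\|y_\ell^n\|^2-s_\ell\big|$$

can be made as small as we wish. By the tightness hypothesis, so can $\limsup_n\|\nabla h(y^n)-\lambda y^n\|$. Hence $y^n$ satisfies (11) for $\theta'$ for all large $n$ in the sequence, contradicting the claim. ∎

## Appendix B. Proofs of the Main Results

### B.1 Limiting spectral measure (Theorem 3.2)

For deterministic $a$, compress $\Phi(a)$ to $\bigoplus_\ell a_\ell^\perp$, which has codimension at most $d$. In orthonormal bases, the entries of the upper blocks are evaluations of $\mathcal Z$ on orthogonal tensors. They are therefore independent, with variance $n^{-1}\prod_{i\ne\ell,m}\|a_i\|^2$ in block $(\ell,m)$. By §2.2 and interlacing, the expected spectral measure converges to $\nu_{B(\sigma)}$ along any deterministic sequence with $\|a_\ell\|^2\to\sigma_\ell$.

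Let $f$ be bounded and Lipschitz. By the Hoffman–Wielandt inequality, $n^{-1}\operatorname{tr}f(\Phi(a))$ is $O(1/n)$-Lipschitz in $\mathcal W$. It deviates from its mean by $\varepsilon$ with probability at most $2\mathrm e^{-c\varepsilon^2n^2}$. Take a union bound over a $1/n$-net of tuples, which has size $\mathrm e^{O(n\log n)}$. Since $a\mapsto\Phi(a)$ is $O(\|\mathcal Z\|)$-Lipschitz in operator norm, the deviation tends to zero uniformly in $a$, almost surely. A countable family of test functions completes the proof. ∎

### B.2 Chains of the limiting tensor (Proposition 3.5)

Let $\Pi^t$ denote the projection on $H_\ell^t$, or on a tensor product of such spaces. Then $\Pi^{t+1}J_\ell=J_\ell\Pi^t$ for $t\ge-1$.

Given tuples $a_k$, let $C_k^{m\ell}:\bigotimes_{i\ne m}H_i\to H_\ell$ be the contraction with the $a_{ki}$, $i\ne\ell,m$. It satisfies $C_k^{m\ell}a_j^{(m)}=[G^{(\ell m)}]_{kj}a_{j\ell}$. Take $\Omega$ from Lemma A.1(d) and set

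$$\Delta_{k\ell}=\sqrt{c_\ell}\,J_\ell^*a_{k\ell}-\sum_j[\Omega_\ell]_{kj}a_j^{(\ell)}.$$

Differentiating $\mathcal Z_\infty$ shows that (2) for $\mathcal T_\infty$ is equivalent to

$$\sum_j[N_\ell]_{kj}a_{j\ell}=\nabla_\ell\mathcal S(a_k)+\sqrt{c_\ell}\,J_\ell a_k^{(\ell)}+\sum_{m\ne\ell}C_k^{m\ell}\Delta_{km}.\tag{13}$$

**From a chain to a solution.** We show by induction on $k$ that $\Delta_{k\ell}=0$. Apply $\sqrt{c_\ell}J_\ell^*$ to (13), and use $J_\ell^*X_\ell=0$, $N_\ell\Omega_\ell=c_\ell I$ and the induction hypothesis. Dropping the index $k$ and writing $g_\ell=[\Omega_\ell]_{kk}$, we get

$$\Delta_\ell=\frac{g_\ell}{\sqrt{c_\ell}}\,J_\ell^*\sum_{m\ne\ell}C^{m\ell}\Delta_m.\tag{14}$$

Put $\mathsf Q=I-\Pi^{t+1}$. Then $(I-\Pi^t)J_\ell^*=J_\ell^*\mathsf Q$ and $\mathsf QC^{m\ell}=\mathsf QC^{m\ell}\mathsf Q$. Each $\mathsf QC^{m\ell}$ has norm at most $1$. For $\ell\ne\ell'$, the operator $C^{m\ell}(C^{m\ell'})^*$ is $a_\ell a_{\ell'}^\top$ times a number in $[0,1]$. Thus

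$$\|\mathsf QC^{m\ell}(\mathsf QC^{m\ell'})^*\|\le\|\mathsf Qa_\ell\|\,\|\mathsf Qa_{\ell'}\|\to0\qquad(t\to\infty).$$

It follows that $\sum_{\ell\ne m}\|\mathsf QC^{m\ell}\Delta_m\|^2\le(1+\epsilon_t)\|\mathsf Q\Delta_m\|^2$, with $\epsilon_t\to0$.

With $v,\varrho$ from Lemma A.1(b), equation (14) and Cauchy–Schwarz give

$$\|(I-\Pi^t)\Delta_\ell\|^2\le\varrho\,v_\ell\sum_{m\ne\ell}\|\mathsf QC^{m\ell}\Delta_m\|^2/v_m .$$

So the nonincreasing sequence $e_t=\sum_\ell\|(I-\Pi^t)\Delta_\ell\|^2/v_\ell$ satisfies $e_t\le\varrho(1+\epsilon_t)e_{t+1}$ for all $t\ge-1$. Since $\varrho<1$, this forces $e_t=0$ for large $t$. Descending in $t$ gives $e_{-1}=0$, that is, $\Delta=0$.

Taking inner products of (13) with $x_{i\ell}$ and with $a_{j\ell}$ now gives the last two equations of (3). Multiplying (13) by $\Omega_\ell$ gives

$$c_\ell a_{k\ell}=\sum_j[\Omega_\ell]_{kj}\big(f_{j\ell}+\sqrt{c_\ell}J_\ell a_j^{(\ell)}\big),\qquad f_{j\ell}=\sum_i\beta_i[A^{(\ell)}]_{ji}\,x_{i\ell}.\tag{15}$$

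This determines $\Pi^{t+1}a$ from $\Pi^ta$ and the statistics, which proves injectivity.

**From a solution to a chain.** Given an admissible solution, start from $a^{-1}=0$ and iterate (15). We obtain $a^t_{k\ell}\in H_\ell^t$ with $\Pi^ta^{t+1}=a^t$. For $t\ge0$ their alignments are $A$, by the second equation of (3). Their Gram matrices obey $G^{t+1}=\Psi(G^t)$, where

$$\Psi(G)_\ell=c_\ell^{-2}\,\Omega_\ell\big(A^{(\ell)}D\Gamma_\ell DA^{(\ell)\top}+c_\ell G^{(\ell)}\big)\Omega_\ell^\top .$$

By (3), $\Psi(G)=G$. By the Schur product theorem, $\Psi$ is monotone on positive semidefinite matrices. Hence $G^t\preceq G$ for all $t$. So $a^t$ converges to a solution $a$ of (15), with Gram matrices $G^\infty=\Psi(G^\infty)\preceq G$.

Suppose the first $k-1$ diagonal entries of every $G_\ell-G_\ell^\infty$ vanish. By positivity, the corresponding rows and columns vanish too. The $k$-th diagonal entries $\delta_\ell$ then satisfy

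$$0\le\delta_\ell=\frac{[\Omega_\ell]_{kk}^2}{c_\ell}\Big(\prod_{m\ne\ell}[G_m]_{kk}-\prod_{m\ne\ell}[G_m^\infty]_{kk}\Big)\le\frac{[\Omega_\ell]_{kk}^2}{c_\ell}\sum_{m\ne\ell}\delta_m,$$

and vanish by (6). Thus $G^\infty=G$. Finally, (15) gives $\Delta=0$ and then (13), so $a$ is a chain with the required statistics. ∎

### B.3 All deflation steps (Theorem 3.4)

Take a subsequence along which $(L,G,A)$ converges and all $a_{k\ell}$ converge weakly. By (2),

$$\nabla_\ell\mathcal Z(a_k)-\lambda_ka_{k\ell}=-\nabla_\ell\mathcal S(a_k)+\sum_{j<k}[L_\ell]_{kj}a_{j\ell}+o(1).$$

The first term on the right lies in $X_\ell$. If the earlier tuples converge strongly, the right side is therefore tight, and Lemma A.4 shows that $a_k$ converges strongly. By induction, all the tuples do. Testing (2) against $\iota_\ell h$, for $h\in\bigcup_tH_\ell^t$, shows that the limit is a chain of $\mathcal T_\infty$. Proposition 3.5 gives (3).

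For sharpness in the cubic case, let $u$ maximize $\mathcal Z$ over unit vectors $u_\ell\in X_\ell^\perp$. Its value tends to $\lambda_c$ by §2.2. We have $\nabla_\ell\mathcal S(u)=0$. Given $u$, the component of $\nabla_\ell\mathcal Z(u)$ in $X_\ell$ is Gaussian with covariance $I/n$, so it tends to zero. Thus $u$ is a chain up to $o(1)$, with $K=1$, $A=0$ and $G=1$. The third equation of (3) would require $\Omega_\ell=1/\sqrt d$ for all $\ell$, and this vector is not in $\mathcal D$. ∎

### B.4 Best rank-one approximations (Theorem 3.6)

By B.3, the tuples $a_j$ with $j<k$ converge strongly along a subsequence. The $u_j$ are bounded combinations of them. After a further extraction they converge strongly too, the parameters converge, and the limit is a run of $\mathcal T_\infty$. Consequently $\mathcal T_k(y^n)\to\mathcal T_{\infty,k}(y)$ whenever $y^n\to y$ strongly. This gives $\liminf\lambda_k\ge\Lambda_k$.

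If $\lambda_k\to\lambda>\lambda_c$ along a subsequence, the argument of B.3 also applies to step $k$. Along a further subsequence, $u_k$ converges strongly to a singular tuple of $\mathcal T_{\infty,k}$ with value $\lambda$. Hence $\limsup\lambda_k\le\max(\Lambda_k,\lambda_c)$. This proves part 1 and the upper bound in part 2.

In the cubic case, choose $\mathcal F_t$-measurable subspaces of the $(E_\ell^{t+1})^\perp$ with a common dimension $n/d-O(1)$. By Lemma A.3(a), the restriction of $\mathcal W$ to their tensor product is standard Gaussian. Its maximizer $y$ therefore satisfies $\mathcal Z(y)\to\lambda_c$. Moreover, $\mathcal S(y)=0$ and $|\langle u_{j\ell},y_\ell\rangle|\le\operatorname{dist}(u_{j\ell},E_\ell^{t+1})$. Letting $n\to\infty$ and then $t\to\infty$ gives $\liminf\lambda_k\ge\lambda_c$, which completes part 2.

For part 3, we have $\lambda_k\to\lambda_c$. A strong limit point of $a_k$ would give a singular value $\lambda_c$ of $\mathcal T_{\infty,k}$, which $\Lambda_k<\lambda_c$ excludes. By Lemma A.4, $a_{k\ell}$ tends weakly to zero and $\|a_{k\ell}\|\to1$. The difference $u_{k\ell}-a_{k\ell}$ is tight, hence asymptotically orthogonal to $a_{k\ell}$. Since $\|u_{k\ell}\|=1$, this difference tends to zero. So $u_{k\ell}$ is asymptotically orthogonal to every tight sequence, including the spikes and the earlier singular vectors. ∎

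### B.5 The rank-two model (§3.3)

**The signal.** Put $\psi(u)=\sum_i\beta_i|\langle u,x_i\rangle|^3$. Hölder's inequality gives $|\mathcal S(u,v,w)|^3\le\psi(u)\psi(v)\psi(w)$. It thus suffices to show that $\psi$ has a unique maximizer $\pm e$ on the unit circle, with both $e_i=\langle e,x_i\rangle$ positive.

The constraint is $e_1^2+e_2^2-2\alpha e_1e_2=1-\alpha^2$. Changing a sign and rescaling, or exchanging the coordinates, shows that a maximizer has $e_1\ge e_2\ge0$ up to a global sign. The Lagrange condition for $t=e_2/e_1$ is

$$\frac{t-\alpha}{t^2(1-\alpha t)}=\frac{\beta_2}{\beta_1}<1 .$$

The left side goes from $0$ at $t=\alpha$ to $1$ at $t=1$. Its derivative has the sign of $2\alpha t^2-(1+3\alpha^2)t+2\alpha$, whose roots have product $1$. So it increases and then possibly decreases, and the equation has exactly one solution $t\in(\alpha,1)$.

**First deflation step.** For $K=1$ and $G_\ell=1$, all $\Omega_\ell$ equal some $g<1/\sqrt6$, and $\lambda=1/(3g)+2g$. The remaining equations of (3) say that the vectors $\Pi^0a_\ell/\sqrt{1-3g^2}$ form a singular tuple of $\mathcal S$ with value $(3g\sqrt{1-3g^2})^{-1}$. This value increases with $\lambda$, and $\lambda=\lambda_c$ corresponds to $3g^2=\tau_0$. Proposition 3.5 and Theorem 3.6 give the statements of §3.3.1.

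**Second deflation step.** Let $P=I-\gamma u_1u_1^\top$. The singular equation in mode 1 is $P\nabla_1\mathcal T(a_2)=\lambda_2u_2$. It gives $\lambda_2\kappa=(1-\gamma)\mu$ and $\nabla_1\mathcal T(a_2)=\lambda_2a_{21}+\gamma(2-\gamma)\mu\,u_1$. So the chain has

$$L_\ell=\begin{pmatrix}\lambda_1&0\\l_\ell&\lambda_2\end{pmatrix},\qquad G_\ell=\begin{pmatrix}1&\eta_\ell\\\eta_\ell&\sigma_\ell\end{pmatrix},\qquad\text{and we write}\quad\Omega_\ell=\begin{pmatrix}g_0&0\\\omega_\ell&g_\ell\end{pmatrix}.$$

System (4) consists of the second rows of (3), together with $\lambda_2\kappa=(1-\gamma)\mu$.

Conversely, take an admissible solution of (4). Together with the first step, it gives every entry of (3) except the $(1,2)$ entry of the third equation. That equation is $N_\ell(G_\ell-\Psi(G)_\ell)=0$. The matrix in parentheses is symmetric and $N_\ell$ is invertible and lower triangular, so the missing entry follows from the other three.

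Proposition 3.5 now provides a chain of $\mathcal T_\infty$ extending the first step. Put $u_2=a_{21}+\gamma\kappa u_1$. The formulas for $\eta_1$ and $\sigma_1$ give $\|u_2\|=1$, $\langle u_1,u_2\rangle=\kappa$ and $Pu_2=a_{21}$. The relation $\lambda_2\kappa=(1-\gamma)\mu$ gives $P\nabla_1\mathcal T_\infty(a_2)=\lambda_2u_2$. So admissible solutions of (4) correspond exactly to singular tuples of $\mathcal T_{\infty,2}$ above $\lambda_e$. The limit of $\hat\lambda_2$ and part 1 of Theorem 3.7 follow from Theorem 3.6.

For part 2, $\hat\lambda_2$ is a maximum of affine functions of $\gamma$, and $-\hat\kappa\hat\mu$ is a subgradient. These subgradients converge at every interior point where the convex limit is differentiable, hence outside a countable set. Now use $\hat\lambda_2\hat\kappa^2=(1-\gamma)\hat\kappa\hat\mu$ and Theorem 3.2.

For part 3, divide $\mathcal T_\infty$ by $\beta_1$ and let $\beta_1\to\infty$. The first-step vectors tend to $e$. Complete $e$ to an orthonormal basis $(e,f)$ of the signal plane. Since $\mathcal S(f,e,e)=0$, the tensor $\mathcal T_{\infty,2}/\beta_1$ converges in spectral norm to

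$$f\otimes\begin{pmatrix}0&b\\b&b'\end{pmatrix},\qquad b=\frac{\mathcal S(e,f,f)}{\beta_1}>0,\qquad b'=\frac{\mathcal S(f,f,f)}{\beta_1}=\frac{\beta_2}{\beta_1}\langle f,x_2\rangle\Big(1-\frac{e_2^2}{e_1^2}\Big)\ne0 .$$

Choose the sign of $f$ so that $b'>0$. The two eigenvalues of the matrix have different moduli, and the leading eigenvector $v$ satisfies $\langle v,e\rangle\ne0$. On the product of unit spheres, the limiting objective has the unique maximizer $(f,v,v)$ up to signs. Near-maximizers are close to it, and the Hessian there is uniformly negative definite.

Convergence of trilinear forms in norm implies $C^2$ convergence. For large $\beta_1$, the perturbed objective is therefore strongly concave in a fixed chart around $(f,v,v)$, and has exactly one maximizer up to signs. Its value exceeds $\lambda_c$. Uniqueness gives the symmetry between modes 2 and 3, and proximity to $(f,v,v)$ gives $\eta_2\ne0$. ∎

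### B.6 Parameter estimation (Corollary 3.8)

Let $\Xi_\ell:\mathbb R^r\to X_\ell$ send the $k$-th basis vector to the projection of $a_{k\ell}$ on $X_\ell$. Along any strongly convergent subsequence, B.2 shows that the limit satisfies

$$\sqrt{c_\ell}J_\ell^*a_{k\ell}=\sum_j[\Omega_\ell]_{kj}a_j^{(\ell)}.$$

In the limit, the term subtracted in $M_\ell$ is thus the Gram matrix of the components orthogonal to $X_\ell$. The term subtracted in $\mathcal C$ is $\mathcal Z_\infty(a_{k_11},\dots,a_{k_dd})$. By B.3 and the continuity of $\Omega$,

$$M_\ell-\Xi_\ell^\top\Xi_\ell\to0,\qquad\mathcal C-\mathcal S(\Xi_1\cdot,\dots,\Xi_d\cdot)\to0 .$$

The maps $O_\ell=\Xi_\ell(\Xi_\ell^\top\Xi_\ell)^{-1/2}$ are isometries onto $X_\ell$, and the tensor being fitted equals $\sum_i\beta_i\bigotimes_\ell O_\ell^\top x_{i\ell}+o(1)$. The parameter set is compact, so every limit point of the fit is an exact $r$-term decomposition of the corresponding limit tensor.

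A sum of $r$ nonzero rank-one tensors of order at least three, with linearly independent factors in every mode, has only one $r$-term decomposition up to ordering and rescaling of factors [Kru77]. Hence $\hat\beta_i\to\beta_i$ and $\hat x_{i\ell}-O_\ell^\top x_{i\ell}\to0$, up to relabelling and signs. Since $M_\ell^{1/2}O_\ell^\top-\Xi_\ell^\top\to0$, all three conclusions follow. ∎
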